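# Maximizing Influence in an Ising Network with Arbitrary Fields: The Optimal Mean-Field Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynn and Lee showed that mean-field influence maximization in a ferromagnetic Ising network is a concave problem when there is a stable steady-state in which no opinion is negative. We remove this hypothesis for undirected networks at every interaction strength $\beta$ up to and including the critical value $\beta_c$. For an arbitrary initial field and budget, a polynomial-time algorithm approximates the largest possible gain in magnetization within a factor $O(K\log 2K)$, where $K=\min\{(1-\beta/\beta_c)^{-1/6},\,n^{1/10}\}$ and $n$ is the number of individuals. For fixed $\beta/\beta_c<1$, this factor is a constant. We also prove that neither the exponent $1/6$ nor the exponent $1/10$ can be improved unless P = NP. Above $\beta_c$, and on directed networks at any temperature, even a factor $n^{1-\epsilon}$ is NP-hard to achieve.

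## 1 Introduction

Influence maximization asks how a limited resource should be distributed in order to move the opinions of a population [1]. Lynn and Lee [2] posed the question for an Ising system at equilibrium, where the resource is an external field. Their main result (Theorem 4 of [2]) says that the mean-field (MF) magnetization is smooth and concave in the added field, provided that the network is strongly connected and has a stable non-negative steady-state. Gradient ascent then finds the optimum. The hypothesis means that nobody leans against the campaign before it starts. An individual who does has an S-shaped response, and concavity is lost.

Sign conditions also appear in later work. For the exact model with non-negative fields, the choice of pinned spins is a submodular problem [3, 4], and [3] reduces the continuous problem to a concavity statement proposed by Sylvester. Koehler [5] proves fast convergence of the MF iteration in non-negative fields. He also treats the MF free energy in mixed fields, but that problem has no budget. The closest result for arbitrary fields is due to Chen and Mossel [6], who find a computational transition for pinning a constant number of spins in the exact model on graphs of bounded degree. For non-submodular threshold models, approximation within $n^{1-\epsilon}$ is NP-hard [1, 7], and even mild departures from submodularity are hard [8]. We know of no earlier approximation guarantee for the problem of [2] with general fields.

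We make four contributions.

1. For every system we construct a concave function that bounds the gain in magnetization from below. It equals the gain under the hypothesis of [2] (Theorem 2).
2. For undirected networks with $\beta\le\beta_c$ and any initial field, we show that optimizing this bound loses a factor of at most $O(K\log 2K)$ (Theorem 3). Degrees and budgets are unrestricted.
3. We give a polynomial-time algorithm with the same guarantee (Theorem 4).
4. We show that both exponents in $K$ are optimal, and that neither $\beta\le\beta_c$ nor the symmetry of the network can be dropped (Theorem 5).

The main text sketches the arguments, and the appendices contain complete proofs.

## 2 Influence maximization with an arbitrary initial field

A system $(N,J,b,\beta)$ consists of individuals $N=\{1,\dots,n\}$, couplings $J\in\mathbb R_{\ge0}^{n\times n}$, an initial field $b\in\mathbb R^n$ and an interaction strength $\beta>0$. It is *undirected* if $J$ is symmetric. A *steady-state* is a solution of
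$$m=\tanh[\beta(Jm+b)].$$
There is always an entry-wise greatest steady-state $m(b)$ (Appendix A.1), so the objective of [2] is $M^{MF}(b)=\sum_i m_i(b)$. The critical interaction strength is $\beta_c=1/\rho(J)$, where $\rho$ is the spectral radius.

**Definition 1.** (*Mean-field Ising influence maximization, MF-IIM* [2]) Given a budget $H>0$, let $\mathcal F_H=\{h\ge0:\sum_ih_i\le H\}$. Maximize over $\mathcal F_H$ the *gain*
$$G(h)=M^{MF}(b+h)-M^{MF}(b).$$
We write $G^*$ for the optimal value.

The gain is non-decreasing, so requiring the whole budget to be spent changes nothing. We state ratios for $G$ because the magnetization can have either sign. A guarantee for $G$ implies the same guarantee for $(n+M^{MF})/2$, the MF number of positive opinions.

**Notation.** We absorb $\beta$ into $J$, $b$, $h$ and $H$, so that $\beta/\beta_c$ becomes $\rho(J)$. For $\beta\le\beta_c$ we set
$$\delta=1-\beta/\beta_c,\qquad K=\min\{\delta^{-1/6},n^{1/10}\},\qquad \Lambda=2+\log K,$$
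with $K=n^{1/10}$ when $\delta=0$. Inequalities and scalar functions act on vectors entry-wise. The letters $C,c$ denote positive constants, which are absolute except in Appendix B.4.

## 3 A concave lower bound on the gain

Write $m=m(b)$. The response of individual $i$ to an additional local field $t\ge0$ is
$$\phi_i(t)=\tanh(\operatorname{artanh}m_i+t)-m_i .$$
Thus $G(h)=\sum_iu_i$, where $u$ is the greatest non-negative solution of $u=\phi(h+Ju)$. With $\kappa(s)=s^2/(1-s^2)$, we have
$$\phi_i^{-1}(u)=u+\int_{m_i}^{m_i+u}\kappa(s)\,ds,\qquad 0\le u<1-m_i. \tag{1}$$
When $m_i<0$ the integrand first decreases, which is why $\phi_i$ is not concave. We define a modified response $\psi_i$ by preventing this decrease:
$$\psi_i^{-1}(u)=u+\int_{m_i}^{m_i+u}\max\{\kappa(s),\kappa(m_i)\}\,ds. \tag{2}$$
The function $\Gamma_i=\psi_i^{-1}\circ\phi_i$ converts a field into the field that has the same direct effect in the modified system. For $g\ge0$, let $W(g)=\sum_iw_i$, where $w$ is the greatest non-negative solution of $w=\psi(g+Jw)$.

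**Theorem 2.** *For any system, $W$ is non-decreasing and concave, $W(0)=0$, and*
$$W(h)\le W(\Gamma(h))\le G(h)\qquad\text{for all }h\ge0.$$
*If the system has a non-negative steady-state, the three quantities are equal.*

*Proof sketch.* Each $\psi_i$ is concave, so the pairs $(g,w)$ with $w\le\psi(g+Jw)$ form a convex set. The comparison with $G$ follows from $\Gamma_i'\ge1$.

*Remark.* The equality case recovers the concavity theorem of [2], without stability or connectivity. A related use of monotonicity and convexity for belief propagation appears in [5].

## 4 The lower bound is accurate up to the critical point

Let $V=\sup_{h\in\mathcal F_H}W(\Gamma(h))$. The modified system underestimates the response of each negative individual, and these errors compound along paths in the network. Our main theorem bounds their total effect.

**Theorem 3.** *For any undirected system with $\beta\le\beta_c$, any $b\in\mathbb R^n$ and any $H>0$,*
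$$V\le G^*\le CK\Lambda\,V .$$

*Proof sketch.* Symmetry gives an energy identity. It implies that the errors at strongly negative individuals can be repaired with a budget of $O(\Lambda H)$. At the other individuals, the integral in (2) is at most about four times the integral in (1). We deduce that the individuals whose response is underestimated by a factor greater than $K$ carry only an $O(\Lambda K^{-2})$ fraction of the energy. Repairing their errors costs $O(\Lambda H\min\{\delta^{-1/2}K^{-2},n^{1/4}K^{-3/2}\})$. Our choice of $K$ balances this cost against the factor $K$ lost elsewhere.

*Remark.* The middle step is an estimate of Agmon type [9]. It uses the standard ground state representation on graphs (see [10]), applied to the true and modified responses together.

### 4.1 An approximation algorithm

An *item* is a pair $(i,t)$ with $i\in N$ and $t\in\{H/n,2H/n,\dots,H\}$, and its cost is $t$. For a set $S$ of items, let $h_i(S)$ be the largest $t$ with $(i,t)\in S$, or $0$ if there is none. Put $f(S)=W(\Gamma(h(S)))$.

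> **Algorithm 1: MF-IIM with an arbitrary initial field**
>
> 1. Compute $m(b)$ and set $S=\emptyset$.
> 2. While the cost of $S$ is less than $H$, add the item with the largest increase in $f$ per unit cost.
> 3. Let $a$ be the last item added. Return $h(\{a\})$ or $h(S\setminus\{a\})$, whichever set has the larger value of $f$.

**Theorem 4.** *For any undirected system with $\beta\le\beta_c$, any budget and any $\epsilon\in(0,1)$, Algorithm 1 can be implemented deterministically, in time polynomial in the input length and $1/\epsilon$, so that it returns $h\in\mathcal F_H$ with*
$$G(h)\ge \frac{G^*}{CK\Lambda}-\epsilon .$$

*Proof sketch.* The function $f$ is monotone and submodular, so the greedy rule attains $V/6$. Theorems 2 and 3 do the rest.

*Remark.* The greedy rule is that of Khuller, Moss and Naor [11]. The passage from local concavity to global submodularity is in the spirit of [12], and submodular lower bounds are used for other influence problems in [13].

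## 5 A shift in the complexity of MF-IIM

The exponents in Theorem 4 are the best available to any polynomial-time algorithm, unless P = NP.

**Theorem 5.** *For each $\epsilon\in(0,1/10)$ there is $\delta_0>0$ with the following property. For a fixed positive rational value of $\beta/\beta_c$, it is NP-hard to approximate $G^*$ within a factor*

- *(a) $\delta^{-1/6+\epsilon}$ on undirected networks, if $0<\delta\le\delta_0$;*
- *(b) $n^{1/10-\epsilon}$ on undirected networks, if $\beta=\beta_c$;*
- *(c) $n^{1-\epsilon}$ on undirected networks, if $\beta>\beta_c$;*
- *(d) $n^{1-\epsilon}$ on directed networks, whatever the value of $\beta/\beta_c$.*

*These statements hold even if an additive error of $1$ is also allowed.*

*Proof sketch.* We encode a matching problem in a signal that is slightly stronger when a perfect matching exists. The signal enters a chain of $\ell$ slightly negative communities. For a constant $r>1$, community $j$ has size proportional to $r^{10j}$ and opinions of order $-r^{-3j}$. Relative to these opinions, the stronger signal passes undiminished and the weaker one decays almost like $r^{-j}$. This gives a gap of nearly $r^\ell$ at distance $\Omega(r^{-6\ell})$ from criticality. Above $\beta_c$, the signal instead decides whether a large clique has a positive steady-state.

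*Remark.* In cases (a) and (b), $G(h)$ can be evaluated efficiently, so finding a field with the stated ratio is hard as well. Layered gap amplification is used for threshold models in [8]. Our amplifier must also be symmetric and satisfy $\rho(J)\le1$.

## 6 Conclusions

On undirected networks, MF-IIM with arbitrary fields has a constant-factor approximation at every fixed $\beta/\beta_c<1$. Unless P = NP, the best factor grows like $(1-\beta/\beta_c)^{-1/6+o(1)}$ as $\beta\uparrow\beta_c$, equals $n^{1/10+o(1)}$ at $\beta_c$, and is at least $n^{1-o(1)}$ beyond it. All of these results concern the MF objective. We have not determined the logarithmic corrections, or whether the exact Ising model obeys a similar bound under the same spectral condition.

## Appendix A: Preliminaries

### A.1 Comparison and continuity of steady-states

Let $\Phi:[0,\infty)^n\to[0,2]^n$ be continuous and non-decreasing. Call $z$ a *subsolution* if $z\le\Phi(z)$ and a *supersolution* if $z\ge\Phi(z)$. The iterates of $\Phi$ from $2\cdot\mathbf 1$ decrease to a fixed point, and by induction they dominate every subsolution. The limit is therefore the greatest fixed point, and it dominates every subsolution. If $\Phi$ is a contraction, iterating from a supersolution shows that the fixed point lies below it.

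The same reasoning applies to the MF map on $[-1,1]^n$. In particular $m(b)$ exists and is non-decreasing in $b$.

We will often use the elementary bound
$$\int_a^{a+u}s^2\,ds=u\Big(a^2+au+\frac{u^2}3\Big)\ge u\max\Big\{\frac{a^2}4,\frac{u^2}{12}\Big\},\qquad u\ge0. \tag{3}$$

**Lemma 6.** *If $J$ is symmetric and $\rho(J)\le1$, then the steady-state is unique and*
$$|M^{MF}(b)-M^{MF}(b')|\le3n\|b-b'\|_2^{1/3}.$$

*Proof.* Let $m,m'$ be steady-states for $b,b'$, and let $z=m-m'$. Since $\operatorname{artanh}'(s)\ge1+s^2$, (3) gives
$$z^T(b-b')\ge z^T(I-J)z+\tfrac1{12}\sum_iz_i^4\ge\frac{\|z\|_2^4}{12n}.$$
Hence $\|z\|_1\le\sqrt n\,(12n\|b-b'\|_2)^{1/3}$, which implies both claims. ∎

The lemma also controls a change from $J$ to $J'$, because a steady-state $m'$ for $(J',b)$ is a steady-state for $(J,\,b+(J'-J)m')$.

### A.2 The response of one individual

**Lemma 7.** *Fix an individual and drop its index. For $t>0$, put $u=\phi(t)$ and $E=\Gamma(t)-t$.*

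- *(a) The function $\psi$ is increasing, concave and $1$-Lipschitz. Also $\Gamma(0)=0$ and $\Gamma'\ge1$.*
- *(b) If $t\le5$, then $E\le Ct^2$. If $t\ge1$, then $\Gamma(t+4)\le C\,\Gamma(t)$.*
- *(c) $u(t-u)\ge\max\{m^2u^2/4,\ u^4/12\}$.*
- *(d) If $m\ge0$, then $\psi=\phi$ and $E=0$. If $-1/2\le m<0$, then*
$$t-u+E\le\frac{4(t-u)}{1-m^2},\qquad E\le2|m|\min\{u,2|m|\}^2 .$$

*Proof.* The integrand in (2) is non-negative and non-decreasing on $s\ge m$, which gives the properties of $\psi$. The chain rule gives $\Gamma'(t)=\max\{1,\phi'(t)/\phi'(0)\}$, completing (a).

It follows that $\log\Gamma'$ is $2$-Lipschitz and vanishes at $0$. Thus $E\le\int_0^t(e^{2s}-1)\,ds$. For $t\ge1$ it also follows that $\Gamma(t+4)-\Gamma(t)\le4e^{10}\int_{t-1}^t\Gamma'\le4e^{10}\Gamma(t)$. This proves (b). Part (c) follows from (1), (3) and $\kappa(s)\ge s^2$.

In (d), the case $m\ge0$ is immediate, so let $m<0$. The integrals in (1) and (2) equal $t-u$ and $t-u+E$. For $u\le2|m|$, the first is at least $um^2/4$ and the second equals $um^2/(1-m^2)$. For larger $u$ the two integrals have equal increments. This gives the first inequality. For the second, write
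$$E=\int_m^{m+\min\{u,2|m|\}}(\kappa(m)-\kappa(s))\,ds$$
and use $|\kappa'|\le4|m|$ on $[m,|m|]$. ∎

### A.3 Submodularity

**Lemma 8.** *If each $g_i(S)$ is a non-negative monotone submodular set function, so is $W(g(S))$. In particular, $W(g+g')\le W(g)+W(g')$ for all $g,g'\ge0$.*

*Proof.* This class of set functions is closed under non-negative linear combinations, pointwise limits, and composition with non-negative increasing concave functions. It therefore contains every coordinate of every iterate of $w\mapsto\psi(g(S)+Jw)$ from $2\cdot\mathbf 1$, and hence $W(g(S))$. For the last claim, take $g(S)=g\,1_{1\in S}+g'\,1_{2\in S}$ on subsets of $\{1,2\}$. ∎

## Appendix B: Proofs

### B.1 Theorem 2

*Proof (Theorem 2).* Monotonicity follows from Appendix A.1. If $w,w'$ are the greatest solutions for $g,g'$, then by concavity of $\psi$ any convex combination of them is a subsolution for the same combination of $g,g'$. Thus $W$ is concave.

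Since $\Gamma'\ge1$, we have $\Gamma(h)\ge h$, and the greatest solution $w$ for $g=\Gamma(h)$ satisfies
$$w=\psi(\Gamma(h)+Jw)\le\psi(\Gamma(h+Jw))=\phi(h+Jw).$$
This gives both inequalities, and also $W(0)=G(0)=0$. If some steady-state is non-negative, then $m(b)\ge0$, so $\psi=\phi$ and $W=G$. ∎

### B.2 Theorem 3

The inequality $V\le G^*$ follows from Theorem 2. Concavity and $W(0)=0$ give $W(ag)\le aW(g)$ for $a\ge1$. Together with $W(h)\le W(\Gamma(h))$, this yields
$$W(g)\le\max\{1,\|g\|_1/H\}\,V\qquad\text{for all }g\ge0. \tag{4}$$

By Lemma 6, it is enough to bound $G(h)$ for $h\in\mathcal F_H$ with all entries positive. Fix such an $h$, and write
$$u=m(b+h)-m(b),\qquad t=h+Ju,\qquad E_i=\Gamma_i(t_i)-t_i,\qquad \mathcal E_i=u_i(t_i-u_i).$$
Then $t>u>0$. Let $L=I-J$, so that $\delta I\preceq L\preceq2I$. From $Lu=h+u-t$ we obtain the energy identity
$$\mathcal E:=h^Tu=u^TLu+\sum_i\mathcal E_i .$$
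We have $u_i\le2$, and Lemma 7(c) gives $u_i\le(12\mathcal E)^{1/4}$. Therefore
$$\mathcal E\le2H,\qquad \mathcal E^{3/4}\le2H. \tag{5}$$

Call $i$ *opposed* if $m_i<-(2\Lambda)^{-1/2}$. Every other individual has $m_i\ge-1/2$. Write $E=E^{\rm op}+E'$, where $E^{\rm op}$ is the restriction of $E$ to the opposed individuals.

#### B.2.1 Opposed individuals

**Lemma 9.** $W(E^{\rm op})\le C\Lambda V$.

*Proof.* Let $d=Lu$, so that $t=h+u-d$ and $\|d\|_2^2\le2u^TLu\le4H$.

First consider an opposed $i$ with $t_i\le5$. Then $h_i\le5$, and $u_i^2\le8\Lambda\mathcal E_i$ by Lemma 7(c). Lemma 7(b) gives
$$E_i\le Ct_i^2\le C(h_i+\Lambda\mathcal E_i+d_i^2).$$
These entries sum to at most $C\Lambda H$. By (4), this part of $E^{\rm op}$ has $W$-value at most $C\Lambda V$.

Next consider the individuals with $t_i>5$. From $t_i\le h_i+2+|d_i|\le h_i+5/2+d_i^2/2$ we get $t_i\le2h_i+d_i^2$. These $t_i$ therefore sum to at most $6H$.

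We also need a bound on each $t_i$. For every $j$ we have $d_j\le\min\{u_j,h_j\}$, since $Ju\ge0$ and $t\ge u$. Cauchy–Schwarz for $L$, with $L_{ii}\le1$, gives
$$d_i^2\le u^TLu=\sum_ju_jd_j\le4+2(H-h_i).$$
Hence $t_i\le h_i+2+\sqrt{4+2(H-h_i)}\le H+4$. In particular, $H>1$ if some $t_i>5$.

Put $\bar t_i=\min\{t_i,H\}$ if $t_i>5$, and $\bar t_i=0$ otherwise. By Lemma 7(b), $E_i\le\Gamma_i(t_i)\le C\,\Gamma_i(\bar t_i)$ whenever $t_i>5$. The entries of $\bar t$ are at most $H$ and sum to at most $6H$, so first-fit packing splits $\bar t$ into at most $13$ feasible fields with disjoint supports. Lemma 8 gives $W(C\,\Gamma(\bar t))\le13CV$. A second use of Lemma 8 combines the two parts of $E^{\rm op}$. ∎

#### B.2.2 The remaining individuals

Define diagonal matrices $Q$ and $R$ by $Q_{ii}=(t_i-u_i)/u_i$ and $R_{ii}=E'_i/u_i$, and let
$$A=L+Q,\qquad B=A+R.$$
Both matrices are positive definite with non-positive off-diagonal entries, so their inverses are entry-wise non-negative. We have $Au=h$ and $Bu=h+E'$. Thus $v=B^{-1}h$ satisfies $0<v\le u$. Lemma 7(d) and $L\succeq0$ give
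$$B\preceq\frac{4}{1-1/(2\Lambda)}\,A. \tag{6}$$
Let $T=\{i:u_i>Kv_i\}$.

**Lemma 10.** $\sum_{i\in T}(\delta u_i^2+\mathcal E_i)\le C\Lambda K^{-2}\mathcal E$.

*Proof.* Let $F$ be a symmetric matrix with off-diagonal entries $-J_{ij}$, and let $p,z$ be positive vectors. Expanding both sides verifies the ground state representation
$$p^TFp=\sum_i(Fz)_i\frac{p_i^2}{z_i}+\sum_{i,j}J_{ij}p_ip_j\Big[\cosh\Big(\log\frac{p_i}{z_i}-\log\frac{p_j}{z_j}\Big)-1\Big].$$
Put $\theta_i=\log(u_i/v_i)\ge0$, $s=1-1/\Lambda\in[1/2,1)$ and $p_i=u_ie^{s\theta_i}$. Taking $(F,z)=(A,u)$ and then $(F,z)=(B,v)$ gives
$$p^TAp=\sum_ih_iu_ie^{2s\theta_i}+\sum_{i,j}J_{ij}p_ip_j\big[\cosh(s(\theta_i-\theta_j))-1\big],$$
$$p^TBp=\sum_ih_iu_ie^{(2s+1)\theta_i}+\sum_{i,j}J_{ij}p_ip_j\big[\cosh((1+s)(\theta_i-\theta_j))-1\big].$$

Let $\lambda=s^2/(1+s)^2\ge1/9$. Comparing power series shows that $\cosh(sx)-1\le\lambda[\cosh((1+s)x)-1]$. Therefore
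$$p^TAp-\lambda\,p^TBp\le\sum_ih_iu_ie^{2s\theta_i}(1-\lambda e^{\theta_i})\le81\,\mathcal E,$$
because a term can be positive only if $e^{\theta_i}<9$.

Since $4\lambda\le s=1-1/\Lambda$, (6) shows that the left side is at least $p^TAp/(2\Lambda)$. Finally,
$$p^TAp\ge\sum_i(\delta+Q_{ii})p_i^2\ge K^{2s}\sum_{i\in T}(\delta u_i^2+\mathcal E_i),$$
and $K^{2s}\ge e^{-2}K^2$. ∎

**Corollary 11.** $\sum_{i\in T}E_i'\le CK\Lambda H$.

*Proof.* Only individuals with $-1/2\le m_i<0$ contribute, and we apply Lemma 7(c,d) to them.

Suppose that $K=\delta^{-1/6}$. We have
$$\delta u_i^2+\mathcal E_i\ge(\delta+m_i^2/4)u_i^2\ge\sqrt\delta\,|m_i|u_i^2\ge\sqrt\delta\,E_i'/2 .$$
By Lemma 10 and (5), the sum is at most $C\Lambda\delta^{-1/2}K^{-2}H=CK\Lambda H$.

Suppose that $K=n^{1/10}$. We have $E_i'\le2|m_i|u_i^{3/2}(2|m_i|)^{1/2}\le8\mathcal E_i^{3/4}$. By Hölder's inequality, Lemma 10 and (5), the sum is at most
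$$8n^{1/4}(C\Lambda K^{-2}\mathcal E)^{3/4}\le C\Lambda n^{1/4}K^{-3/2}H=CK\Lambda H.\qquad∎$$

#### B.2.3 Completing the proof

*Proof (Theorem 3).* Let $E^T$ be the restriction of $E'$ to $T$, and let $v'=B^{-1}E^T$. Then $0\le v'\le u$. We claim that
$$u\le Kv+v'. \tag{7}$$
Let $z=u-Kv-v'$. Its positive part $z_+$ is supported on $T$, and on $T$ we have $Bz=(1-K)h\le0$. The off-diagonal signs of $B$ give $z_+^TBz_+\le z_+^TBz\le0$. Hence $z_+=0$, which proves (7).

Now suppose that $0\le y\le u$ and $By=g\ge0$. The function $\psi_i^{-1}$ is convex, vanishes at $0$, and equals $t_i+E_i$ at $u_i$. Thus
$$\psi_i^{-1}(y_i)\le\frac{y_i}{u_i}(t_i+E_i)\le(1+Q_{ii}+R_{ii})y_i+E_i^{\rm op}=g_i+(Jy)_i+E_i^{\rm op}.$$
So $y$ is a subsolution of the modified system with field $g+E^{\rm op}$, and $\sum_iy_i\le W(g)+W(E^{\rm op})$ by Lemma 8. Applying this to $v$ and $v'$ in (7) gives
$$G(h)\le K\,W(h)+W(E^T)+(K+1)\,W(E^{\rm op}).$$
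By (4), Lemma 9 and Corollary 11, the right side is at most $CK\Lambda V$. ∎

### B.3 Theorem 4

*Proof (Theorem 4).* We first explain how to evaluate $f$. Let $\eta=(\epsilon/100n)^4$ and replace $J$ by $(1-\eta)J$. This does not increase $K$. Iterate the contraction $x\mapsto J\tanh x+b$ until $\tilde b=x-J\tanh x$ is within $\eta$ of $b$ in $\ell_2$. Then replace $b$ by $\tilde b$, whose steady-state is $\tanh x$. By Lemma 6, these two changes alter every gain by at most $\epsilon/4$.

The map $w\mapsto\psi(\Gamma(h)+Jw)$ is now a $(1-\eta)$-contraction in $\ell_2$. Hence $f$ can be computed within $\eta$ in polynomially many iterations. Polynomially many bits suffice, even when $\Gamma(h)$ is very large. Indeed, $\psi_i(\Gamma_i(t)+s)$ is the value at time $s$ of the solution of
$$\dot w=1-\max\{m_i^2,(m_i+w)^2\},\qquad w(0)=\phi_i(t).$$
This solution consists of a linear piece followed by a shifted hyperbolic tangent. The right side of the equation is non-increasing in $w$, so the solution is $O(1+s)$-Lipschitz in $(m_i,\phi_i(t),s)$. In our iteration $s\le2\sqrt n$.

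By Lemma 8, $f$ is monotone and submodular, and $f(\emptyset)=0$. Rounding the entries of any $h\in\mathcal F_H$ up to multiples of $H/n$ gives a set of items with cost at most $2H$ and value at least $W(\Gamma(h))$. Let $S$ be the final set of Algorithm 1. By submodularity, at every step some item increases $f$ by at least $(V-f(S))_+/(2H)$ per unit cost. Evaluation errors reduce the rate of the chosen item by at most $4\eta n/H$.

There are at most $n$ steps, and the cost of $S$ lies in $[H,2H]$. Summing over the steps gives
$$f(S)\ge\tfrac12(V-f(S))-8n\eta,$$
so $f(S)\ge V/3-6n\eta$. Both candidates in the last step are feasible, and their values sum to at least $f(S)$. The output therefore has value at least $V/6-5n\eta$. Theorems 2 and 3 complete the proof. ∎

### B.4 Theorem 5

We reduce from bounded three-dimensional matching.

**Theorem 12 (Petrank [14]).** *There is $\epsilon_0\in(0,1)$ for which the following problem is NP-hard. The input is a family of triples on $3k$ elements, with each element in at most three triples. One must distinguish YES instances, which contain $k$ disjoint triples, from NO instances, which contain at most $(1-\epsilon_0)k$ disjoint triples.*

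There are at most $3k$ triples. By taking disjoint copies, we may assume that $k$ is large. In this section, constants may depend on $\epsilon$, and in part (c) on $\beta/\beta_c$. They never depend on $k$ or $\ell$.

**Lemma 13.** *For each $\epsilon\in(0,1/10)$ there is $r>1$ with the following property. Given a matching instance and an integer $\ell\ge1$, one can construct, in time polynomial in $k$ and $r^\ell$, an undirected system with $n=\Theta(kr^{10\ell})$, $H\le Ck$ and $\rho(J)\le1-cr^{-6\ell}$, such that*
$$G^*\ge ckr^{7\ell}\ \text{ for YES instances},\qquad G^*\le Ckr^{(6+\epsilon)\ell}\ \text{ for NO instances}.$$

We prove the lemma in the next four subsections.

#### B.4.1 The construction

*Constants.* Let
$$P(y)=y-y^2+\frac{y^3}3=y\Big(\frac14+\frac{(y-3/2)^2}{3}\Big),\qquad Y=\frac32\Big(1-\frac{\epsilon_0}{10}\Big).$$
The polynomial $P$ is increasing, and $P(Y)/Y>1/4$. Choose $a\in(0,1/2)$ with $(1+a)^2/4<P(Y)/Y$. For $\sigma>0$ and $r>1$, put
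$$D=\frac{1/4+2\sigma}{r+r^{-1}-2},\qquad \nu(s)=D(r^{1+s}+r^{-1-s}-2).$$
As $\sigma\to0$ and $r\to1$, we have $\nu(s)\to(1+s)^2/4$. We can therefore fix $\sigma\le(\epsilon_0/36)^3$ and $r$ so that
$$\nu(a)\le P(Y)/Y,\qquad \nu(1-\epsilon)\le1-\epsilon/2. \tag{8}$$

Set $\xi=9/16+2\sigma$ and $\eta=\sigma/(2D+36)$. Choose a perfect square $X$ so large that
$$\tanh X+\tanh\sqrt X\ge2-\sigma,\qquad 1+\tanh(1-\sqrt X)\le\sigma,\qquad \frac{X+\sqrt X}{X-\sqrt X}\le1+\sigma .$$
The budget is $H=k(X+\sqrt X)$. The last constant is $\mu>0$, which we take sufficiently small in terms of all the others. The implied constants in $O(\mu)$, $O(\mu^2)$ and $O(\mu^4)$ below do not depend on $\mu$.

*Blocks.* The nodes are divided into blocks $\alpha$. Each block has a weight $\omega_\alpha$, a size $n_\alpha$ and a scale $\mu_\alpha=(\omega_\alpha/n_\alpha)^{1/4}$.

| Block | $\omega_\alpha$ | $n_\alpha$ | Initial opinion |
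|---|---|---|---|
| A switch for each triple $\tau$ | $1$ | $1$ | $-\tanh X$ |
| A block for each element $e$ | $\eta$ | $\lceil\eta\mu^{-4}\rceil$ | $0$ |
| A layer for each $j=1,\dots,\ell$ | $3k\eta^2r^{-2j}$ | $\lceil\omega_j\mu^{-4}r^{12j}\rceil$ | $-\mu_j$ |

For small $\mu$, every block other than a switch has at least two nodes, and both $\mu_e$ and $r^{3j}\mu_j$ lie in $[\mu/2,\mu]$. Thus $n=\Theta(kr^{10\ell})$ and $n_j\mu_j=\Theta(kr^{7j})$.

*Couplings.* For a vector $y$ indexed by blocks, put $y_0=\frac1{3k}\sum_ey_e$ and $y_{\ell+1}=0$. Define a matrix $\mathcal A$ by
$$\begin{aligned}
(\mathcal Ay)_\tau&=y_\tau-\eta\xi\sum_{e\in\tau}y_e,\\
(\mathcal Ay)_e&=\sigma y_e-\xi\sum_{\tau\ni e}y_\tau-\eta Dr^{-1}y_1,\\
(\mathcal Ay)_j&=\sigma y_j-D(ry_{j-1}+r^{-1}y_{j+1}-2y_j).
\end{aligned}$$
The matrix with entries $\omega_\alpha\mathcal A_{\alpha\alpha'}$ is symmetric. On the sequence $y_j=r^{-sj}$, the expression $D(ry_{j-1}+r^{-1}y_{j+1}-2y_j)$ equals $\nu(s)y_j$.

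Let $\bar J_{\alpha\alpha'}=1_{\alpha=\alpha'}-\mu_\alpha^3\mathcal A_{\alpha\alpha'}/\mu_{\alpha'}$. For small $\mu$ this matrix is non-negative, and its entries between blocks other than switches are at most $1$. Also $\bar J_{\tau\tau}=0$. For distinct nodes $i\in\alpha$ and $i'\in\alpha'$, set
$$J_{ii'}=\bar J_{\alpha\alpha'}/n_{\alpha'}\quad(\alpha\ne\alpha'),\qquad J_{ii'}=\bar J_{\alpha\alpha}/(n_\alpha-1)\quad(\alpha=\alpha'),$$
and set $J_{ii}=0$. Then $J$ is symmetric. If $U$ equals $\mu_\alpha y_\alpha$ on each block $\alpha$, then
$$(JU)_i=\mu_\alpha y_\alpha-\mu_\alpha^3(\mathcal Ay)_\alpha\qquad(i\in\alpha). \tag{9}$$
Finally, let $m$ be the vector of initial opinions in the table, and put $b=\operatorname{artanh}m-Jm$.

*Responses.* Write $P_e(y)=y^3/3$ and $P_j=P$. For a node $i$ in a block $\alpha$ other than a switch, (1) gives
$$t\le\mu_\alpha y+\mu_\alpha^3P_\alpha(y)\ \Longrightarrow\ \phi_i(t)\le\mu_\alpha y\qquad(y\ge0), \tag{10}$$
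$$t\ge\mu_\alpha y+\mu_\alpha^3(P_\alpha(y)+\sigma)\ \Longrightarrow\ \phi_i(t)\ge\mu_\alpha y\qquad(0\le y\le3/2). \tag{11}$$
For (10) we used $\kappa(s)\ge s^2$. For (11) we used $\kappa(s)\le(1+O(\mu^2))s^2$ on $|s|\le3\mu/2$.

#### B.4.2 The spectral radius

Let $U$ be as in (9), and put $z_j=r^{-j}y_j$. Then $U^T(I-J)U=\sum_\alpha\omega_\alpha y_\alpha(\mathcal Ay)_\alpha$, which equals
$$\sum_\tau y_\tau^2-2\eta\xi\sum_{\tau}\sum_{e\in\tau}y_\tau y_e+\eta\sigma\sum_ey_e^2+3k\eta^2\Big[\sigma\sum_{j=1}^\ell z_j^2+D\sum_{j=1}^\ell(z_j-z_{j-1})^2+Dz_\ell^2-Dz_0^2\Big].$$
We have $2\eta\xi y_\tau y_e\le y_\tau^2/6+6\eta^2y_e^2$, $\;3kz_0^2\le\sum_ey_e^2$ and $\eta(D+18)=\sigma/2$. Hence
$$U^T(I-J)U\ge\frac\sigma2\sum_\alpha\omega_\alpha y_\alpha^2\ge\frac\sigma2\min_\alpha\mu_\alpha^2\,\|U\|_2^2 .$$
Averaging a non-negative Perron vector of $J$ over permutations within blocks gives one that is constant on blocks. Therefore $\rho(J)\le1-cr^{-6\ell}$. In particular, $m=m(b)$, and $U\mapsto\phi(h+JU)$ is a contraction.

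#### B.4.3 YES instances

Give the field $X+\sqrt X$ to each switch of a perfect matching. Set $y_\tau=2-\sigma$ on these switches and $y_\tau=0$ on the others, and set
$$y_e=\tfrac32,\qquad y_j=\tfrac32(1-r^{j-\ell-1}).$$
We check that the corresponding $U$ is a subsolution. At the switches this follows from the choice of $X$. At an element,
$$-(\mathcal Ay)_e\ge\xi(2-\sigma)-\tfrac32\sigma\ge\tfrac98+\sigma=P_e(y_e)+\sigma .$$
At a layer we use $\nu(0)=1/4+2\sigma$ and $\nu(-1)=0$. The formula for $y_j$ is correct at $j=\ell+1$ and underestimates $y_0$, so
$$-(\mathcal Ay)_j\ge\tfrac32(\nu(0)-\sigma)\ge\tfrac38+\sigma\ge P(y_j)+\sigma .$$
By (9) and (11), $U$ is a subsolution. Hence $G^*\ge n_\ell\mu_\ell y_\ell\ge ckr^{7\ell}$.

#### B.4.4 NO instances

Fix any $h\in\mathcal F_H$, and let $h(e)$ be its total on block $e$. Put $h'_\tau=h_\tau+\frac13\sum_{e\in\tau}h(e)$, so that $\sum_\tau h'_\tau\le H$. Call $\tau$ *active* if $h'_\tau\ge X-\sqrt X$. The number $k'$ of active triples is at most $(1+\sigma)k$.

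Let $k_e\le3$ be the number of active triples containing $e$. Deleting at most $\sum_e(k_e-1)_+$ active triples leaves a matching, so this sum is at least $k'-(1-\epsilon_0)k$. Since $k_e^{1/3}\le k_e-\frac23(k_e-1)_+$ and $\sum_ek_e=3k'$,
$$\frac1{3k}\sum_ek_e^{1/3}\le1+\frac{7\sigma}9-\frac{2\epsilon_0}9. \tag{12}$$

Choose a constant integer $j_0$ with $Yr^{-aj_0}\le\epsilon/2$. Let $Y'=Yr^{(1-\epsilon-a)j_0}$ and $\zeta_e=2\mu_eh(e)/(\sigma\eta)$. Set $y_\tau=2$ for active triples and $y_\tau=\sigma$ for the others, and set
$$y_e=\tfrac32k_e^{1/3}+4\sigma^{1/3}+\zeta_e,\qquad y_j=\min\{Yr^{-aj},\,Y'r^{-(1-\epsilon)j}\}\quad(1\le j\le\ell).$$
The average of the $\zeta_e$ is $O(\mu)$. So (12) and the choice of $\sigma$ give $y_0\le Y$.

Let $\tilde h$ be $h$ with its switch entries set to zero, and let $U_i=\mu_\alpha y_\alpha+\tilde h_i$ for $i\in\alpha$. We claim that $U$ is a supersolution. Since $\phi_i$ is $1$-Lipschitz, (9) and (10) reduce the claim at nodes other than switches to
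$$-(\mathcal Ay)_\alpha+\mu_\alpha^{-3}(J\tilde h)_i\le P_\alpha(y_\alpha). \tag{13}$$

*Layers.* For $i$ in layer $j$, every entry of row $i$ of $J$ is at most $2/n_j$. As $y_j\ge Yr^{-j}$,
$$\mu_j^{-3}(J\tilde h)_i\le2H\mu_j/\omega_j=O(\mu)\,r^{-j}\le\sigma y_j .$$
Bound $y_{j-1}$ and $y_{j+1}$ by whichever exponential attains the minimum at $j$. The left side of (13) is then at most $\nu(a)y_j$ for $j\le j_0$, and at most $\nu(1-\epsilon)y_j$ for $j>j_0$. In the first case $y_j\le Y$, so $P(y_j)/y_j\ge P(Y)/Y$. In the second case $y_j\le\epsilon/2$, so $P(y_j)/y_j\ge1-\epsilon/2$. Thus (8) gives (13).

*Elements.* Here $(J\tilde h)_i\le2h(e)/n_e+H/n_1\le\mu_e^3(\sigma\zeta_e+\sigma)$, because $H/n_1=O(\mu^4)$. The left side of (13) is therefore at most
$$\xi(2k_e+3\sigma)+\tfrac32\eta D+\sigma\le\tfrac98k_e+17\sigma\le y_e^3/3 .$$

*Switches.* An active switch satisfies the claim because $\phi_\tau\le2$. For an inactive switch, we use $y_e\le3+\zeta_e$ and $\eta\le1/36$. For small $\mu$,
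$$h_\tau+(JU)_\tau=h_\tau+\xi\sum_{e\in\tau}\big(\eta y_e+\mu_e^3h(e)\big)\le h'_\tau+1 .$$
Its response is therefore at most $1+\tanh(1-\sqrt X)\le\sigma$.

This proves the claim, and so
$$G(h)\le\sum_iU_i\le Ck+Ck\sum_{j=1}^\ell r^{7j}r^{-(1-\epsilon)j}\le Ckr^{(6+\epsilon)\ell}.$$

To obtain rational data, round $J$ down symmetrically and round $b$, using $O(\log n)$ bits per entry. This does not increase $\rho(J)$, and by Lemma 6 it changes $G^*$ by at most $1$. Lemma 13 follows. ∎

#### B.4.5 The four regimes

*Proof (Theorem 5).* Let $\gamma$ be the prescribed value of $\beta/\beta_c$. It is enough to construct systems with $\rho(J)\le\gamma$. Adding a disjoint edge of weight $\gamma$ then gives equality and changes $G^*$ by at most $4$. Bounded additive errors affect only the constants in the gaps below.

(a) Apply Lemma 13 with the largest $\ell$ for which $cr^{-6\ell}\ge\delta$. The ratio between the two cases is at least $c\,\delta^{-(1-\epsilon)/6}$. This exceeds $\delta^{-1/6+\epsilon}$ for small $\delta$.

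(b) Apply Lemma 13 with $r^\ell=\Theta(k^{1/\epsilon})$. Then $n=\Theta(r^{(10+\epsilon)\ell})$ is polynomial in $k$. The ratio is at least $c\,n^{(1-\epsilon)/(10+\epsilon)}$, which exceeds $n^{1/10-\epsilon}$ for large $k$.

(c) Apply Lemma 13 with a large constant $\ell$, and call the result the *core*. Let it have $n_0$ nodes and initial magnetization $M_0$. We can compute $g\in[1,Cn_0]$ such that the optimal gain of the core is at least $g+1$ for YES instances and at most $g-1$ for NO instances.

Put $\gamma_1=(1+\gamma)/2>1$, $m_*=\sqrt{1-1/\gamma_1}$ and $b_*=\operatorname{artanh}m_*-\gamma_1m_*$. The function $\operatorname{artanh}s-\gamma_1s$ has exactly two critical points, a non-degenerate maximum at $-m_*$ and a non-degenerate minimum at $m_*$. So $F(s)=\tanh(\gamma_1s+b_*)-s$ has exactly two zeros. One is a simple zero $m_-<-m_*$. The other is a double zero at $m_*$, near which $F\le0$.

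Add a clique of $n'$ nodes with internal weights $\gamma_1/(n'-1)$, and join each of its nodes to each core node with weight $w/n'$. Here $w=\lceil C_1H\rceil$ for a large constant $C_1$, and $n'$ is a large fixed power of $n_0$. The spectral radius is at most $\gamma_1+w\sqrt{n_0/n'}\le\gamma$. Lower each core field by $wm_*$, and give each clique node the field $b_*-w(M_0+g)/n'$.

Consider any steady-state under a feasible $h$, and let $s$ be its mean on the clique. The core is then in its unique steady-state for the field $b+h+w(s-m_*)\mathbf 1$. Write its magnetization as $M_0+\Delta$. Averaging the clique equations gives
$$\big|s-\tanh\big(\gamma_1s+b_*+w(\Delta-g)/n'\big)\big|\le(H+4\gamma_1)/n'. \tag{14}$$
Hence $|F(s)|\le Cn_0^2/n'$, and so
$$|s-m_-|\le Cn_0^2/n'\qquad\text{or}\qquad|s-m_*|\le Cn_0/\sqrt{n'}. \tag{15}$$

Suppose that $h$ has gain at most $g-1$ in the isolated core, and that the second alternative holds. Lemma 6 gives $\Delta\le g-1/2$ when $n'$ is a large enough power of $n_0$. Then (14) gives
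$$0\le F(s)-c_1w/n'+(H+4\gamma_1)/n',$$
where $c_1>0$ depends only on $\gamma$. For large $C_1$ this contradicts $F(s)\le0$.

The first alternative in (15) therefore holds for $h=0$ in every instance, and for all feasible $h$ in a NO instance. Thus NO instances have $G^*\le Cn_0^2$. In a YES instance, take an optimal field for the core. Its core steady-state, together with the value $m_*$ on the clique, is a subsolution of the MF equations. Hence $G^*\ge cn'$. The ratio exceeds $n^{1-\epsilon}$ when the power defining $n'$ is large.

To make the data rational, round all fields upward by at most $(n')^{-2}$. This preserves the subsolution and changes only the constants in the other estimates.

(d) We adapt the covering reduction of [1]. Let $X=(2k+2)^2$, $H=k(X+\sqrt X)$ and $w=2H+2n'$, where $n'$ is a large fixed power of $k$. Build an acyclic network with one node per triple, one node per element, and $n'$ output nodes. Before $h$ is added, their local fields are, respectively,
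$$-X,\qquad w\Big(\sum_{\tau\ni e}(m_\tau+1)-1\Big),\qquad w\Big(\sum_e(m_e-1)+1\Big).$$
The couplings are non-negative, and $\rho(J)=0$.

In a YES instance, give $X+\sqrt X$ to each triple of a perfect matching. Every element node then has local field at least $w/2$, and so does every output node.

Under any feasible $h$, at most $k$ triples receive $X-\sqrt X$ or more, and every other triple has $m_\tau+1\le1/6$. If $h=0$, or if the instance is a NO instance, some element is not covered by the former triples. Its local field is at most $H-w/2=-n'$, so its opinion is at most $-1/2$. Every output node then has local field at most $-n'$ as well.

Consequently $G^*\ge n'$ for YES instances and $G^*\le12k+1$ for NO instances. The ratio exceeds $n^{1-\epsilon}$ when the power defining $n'$ is large. ∎
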